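# Sampling Ex-Post Group-Fair Rankings under Prefix Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Gorantla, Deshpande and Louis characterized by three axioms a distribution over top-$k$ rankings that satisfy lower and upper bounds on the representation of $\ell$ groups. Their main theorem samples it approximately in time $O^*(k^2\ell^2)$, provided the bounds are far apart and concern only the whole top $k$. They left open the case of bounds on prefixes.

We extend the axioms to arbitrary bounds on $m$ prefixes and show that they again determine a unique distribution. We sample it within total variation distance $\delta$ in expected time $O^*(\ell m+km^3)$ whenever the original representation axiom is compatible with the prefix bounds. This covers arbitrary lower bounds on prefixes, and it is nearly linear for polylogarithmic $m$. On every feasible instance the expected time is $O^*(k^2\ell+km^3)$. No gap between the bounds is needed, and every output satisfies all of them. In our bounds, $O^*$ hides powers of $\log(k\ell/\delta)$.

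## 1 Introduction

A ranked list of candidates is often cut at several places. A university may award scholarships to its first fifty applicants, admit the first five hundred, and wait-list the next thousand. A group can be well represented in the whole list and still receive no scholarship. Fair ranking methods therefore commonly bound the number of items from each group in several prefixes [7, 20].

Gorantla, Deshpande and Louis [15] study randomized rankings when items can be compared only within a group. Their distribution $\mathcal D$ draws the numbers of top-$k$ ranks given to the groups uniformly among the permitted choices, and then arranges the groups uniformly at random. They sample $\mathcal D$ exactly in time $O(k^2\ell)$. Their main theorem [15, Theorem 4.2] samples it approximately by a random walk, in time $O^*(k^2\ell^2)$ when the bounds leave a gap of $\Omega(\ell^{1.5})$. For several prefixes they give a heuristic, and they ask for a polynomial-time sampler for a natural extension of their axioms.

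The arrangement step, a plain shuffle for one prefix, is the main obstacle for several. It includes sampling permutations with interval restrictions, and the direct dynamic programs take time $k^{O(\ell)}$ or $\ell k^{O(m)}$. We perform it in time $O^*(\ell m+km^3)$.

Section 2 reviews earlier work. Section 3 extends the axioms and proves uniqueness (Theorem 3.5). Section 4 proves our main result (Theorem 4.1) and treats two other possible extensions of $\mathcal D$ (Corollary 4.13). Section 5 lists limitations and open problems.

## 2 Related Work

Deterministic algorithms for prefix constraints appear in [7, 20]. Later work on ex-post fairness combines $\mathcal D$ with Plackett–Luce models [14], or seeks high utility under individual fairness constraints [16]. Neither samples an extension of $\mathcal D$ to prefixes.

The closest results are the 2026 algorithms for common bases of two matroids and for integer points of polymatroid intersections, due to OpenAI [18] and to Chen and Liu [9]. Prefix-fair arrangements are common bases of two matroids on $n=k\ell$ elements. Polynomial time as such therefore follows from these papers, and we do not claim it as new. The bound stated in [9] is $\widetilde O(n^{13}/\varepsilon^2)$ for counting. Our contribution is a running time nearly linear in $k$ and $\ell$, with only the number of prefixes raised to a higher power.

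If every group has exactly one item in the top $k$, the arrangements are perfect matchings. The $\widetilde O(k^3)$ permanent algorithm of Chen, Guo, Vigoda and Yang [8] then applies, and our bound is smaller for $m\ll k^{2/3}$. Earlier samplers for partition constraints [1, 6] are polynomial only for a constant number of parts. Chen and Wang [10] treat ultra-log-concave measures on a single polymatroid. For $m=1$, nearly linear time follows from standard tilting and divide-and-conquer, in the spirit of [2]. We include that argument in Lemma 4.12.

## 3 Prefix Group Fairness in Ranking

Fix *checkpoints* $0=k_0<k_1<\dots<k_m=k$. *Block* $t$ consists of the $b_t=k_t-k_{t-1}$ ranks after $k_{t-1}$. We are given integers $0\le L_{tj}\le U_{tj}\le k$ and, for each group $j\in[\ell]$, an in-group ranking of at least $U_{mj}$ items. A *group assignment* $y\in[\ell]^k$ is *prefix-fair* if
$$L_{tj}\le|\{i\le k_t:y_i=j\}|\le U_{tj}\qquad\text{for all }t\in[m],\ j\in[\ell].$$
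We assume that such an assignment exists and that $k\ge2$. Replacing $L_{tj}$ by $\max_{s\le t}L_{sj}$ and $U_{tj}$ by $\min_{s\ge t}U_{sj}$, we also assume that the bounds are nondecreasing in $t$.

The *representation* of $y$ is its vector of group counts. Let
$$\mathcal X=\Big\{x\in\mathbb Z^\ell:\ \sum_jx_j=k,\ L_{mj}\le x_j\le U_{mj}\ \forall j\Big\}.$$
Let $\mathcal B\subseteq\mathcal X$ be the set of *attainable* representations, namely those of prefix-fair assignments.

A set $\Omega$ of nonnegative integer vectors with a common sum is *M-convex* if, for $z,z'\in\Omega$ with $z_a>z'_a$, some $a'$ satisfies $z_{a'}<z'_{a'}$ and $z-\mathbf e_a+\mathbf e_{a'}\in\Omega$. We write $u^+=\max(u,0)$.

**Lemma 3.1.** *The set $\mathcal B$ is M-convex, and $x\in\mathcal X$ lies in $\mathcal B$ if and only if*
$$\sum_j(x_j-U_{tj})^+\le k-k_t\qquad\text{for all }t\in[m].\tag{1}$$
*In particular, $\mathcal B=\mathcal X$ if $U_{tj}/k_t\ge U_{mj}/k$ for all $t,j$.*

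*Proof.* View the $r$-th item of group $j$ as a job $(j,r)$ with a window of ranks. The window opens at the start of the first block $t$ with $U_{tj}\ge r$. It closes at the end of the first block $t$ with $L_{tj}\ge r$, or at rank $k$ if there is none. A *schedule* for $x\in\mathcal X$ matches the jobs with $r\le x_j$ to distinct ranks in their windows. Every schedule gives a prefix-fair assignment. Conversely, a prefix-fair assignment gives a schedule by placing $(j,r)$ at the $r$-th occurrence of $j$.

By Hall's theorem, a schedule exists if and only if no interval of blocks contains more windows than ranks. A window closing before block $m$ has $r\le L_{mj}$, so its job is present for every $x\in\mathcal X$. The conditions for intervals avoiding block $m$ thus hold by feasibility. The interval of all blocks contains exactly $k$ windows, and the remaining conditions are (1). Under the last hypothesis of the lemma, $(x_j-U_{tj})^+\le(1-k_t/k)x_j$, which gives (1).

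Now let $x,x'\in\mathcal B$ with $x_i>x'_i$, and superimpose schedules for them. The alternating path from job $(i,x_i)$ ends at a job $(j,r)$ with $x_j<r\le x'_j$. Flip this path in the first schedule. Then replace $(j,r)$ by $(j,x_j+1)$, whose window opens no later and also closes at $k$. The result is a schedule for $x-\mathbf e_i+\mathbf e_j\in\mathcal X$. ∎

Thus $\mathcal B=\mathcal X$, whatever the lower bounds are, if no prefix has a proportionally stricter upper bound than the whole list. This includes the case in which proper prefixes carry only lower bounds.

### 3.1 Random Prefix-Fair Ranking

**Axiom 3.2 (In-group consistency).** The ranks given to a group are filled with its best items, in the order of its in-group ranking.

**Axiom 3.3 (Representation fairness).** The representation is uniform on $\mathcal B$.

The corresponding axiom of [15] asks for uniformity on $\mathcal X$. That is compatible with the prefix bounds exactly when $\mathcal B=\mathcal X$, and then the two axioms agree.

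**Axiom 3.4 (Ranking fairness).** Only prefix-fair assignments have positive probability. Two prefix-fair assignments that differ by exchanging the groups at two ranks are equally likely.

Exchanges of adjacent ranks, as in [15], no longer suffice. If three groups get one rank each and group $C$ is forced into rank 2, the only fair assignments are $ACB$ and $BCA$.

**Theorem 3.5.** *Exactly one distribution $\mathcal D_{\rm pre}$ satisfies the three axioms. It is generated as follows.*

1. *Draw $x$ uniformly from $\mathcal B$.*
2. *Draw $y$ uniformly from the prefix-fair assignments with representation $x$.*
3. *Fill the ranks according to the in-group rankings.*

*Proof.* This distribution satisfies the axioms. For uniqueness it suffices to connect any two schedules for $x$ by exchanges, a fact known for interval restrictions [13]. Let $i$ be the first rank where they differ, holding job $J$ in the first schedule and $J'$ in the second. By symmetry, assume that the window of $J'$ closes no later than that of $J$. In the first schedule $J'$ occupies a rank $i'>i$, and both windows contain $i$ and $i'$. Exchanging the two jobs there lengthens the common prefix. Induction finishes the proof. ∎

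If the bounds on proper prefixes are vacuous, then $\mathcal D_{\rm pre}=\mathcal D$.

**Time taken to sample from $\mathcal D_{\rm pre}$.** Let $z_{tj}$ be the number of ranks of block $t$ given to group $j$. Prefix fairness depends only on $z$. Exactly $\prod_tb_t!/z!$ assignments have these *block counts*, where $z!=\prod_{t,j}z_{tj}!$. Step 2 therefore amounts to drawing feasible block counts with probability proportional to $1/z!$ and shuffling each block. The shuffles and Step 3 take time $O^*(k)$.

## 4 Sampling a Random Prefix-Fair Ranking

Arithmetic, elementary functions and draws of uniform real numbers have unit cost.

**Theorem 4.1 (Main theorem).** *Consider any feasible bounds on $m$ prefixes. Let $p=|\mathcal B|/|\mathcal X|$ and $0<\delta<1/2$. There is an algorithm whose output is always prefix-fair and is within total variation distance $\delta$ of $\mathcal D_{\rm pre}$. Its expected running time is*
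$$O^*\Big(\ell m+km^3+\min\Big\{\frac{k+\ell}{p},\ k^2\ell\Big\}\Big).$$
*This is $O^*(\ell m+km^3)$ when $\mathcal B=\mathcal X$, and $O^*(k^2\ell+km^3)$ always. The algorithm need not know $p$.*

Put $\Lambda=\lceil C\log(2k\ell/\delta)\rceil$ for a large absolute constant $C$. A quantity is *negligible* if it is at most $(k\ell\Lambda)^{O(1)}e^{-\Omega(\Lambda)}$, with constants independent of $C$. Sums of polynomially many negligible quantities are negligible, and for large $C$ they are below $\delta$. Two laws are *close* if their total variation distance is negligible.

### 4.1 Sampling the Block Counts

Let $E=[m]\times[\ell]$ be the set of *cells*, and let $\Omega\subseteq\mathbb Z_{\ge0}^E$ be any M-convex set with coordinate sum $k$. For $z\in\mathbb Z_{\ge0}^E$ define
$$\xi_t(z)=\sum_jz_{tj}-b_t,\qquad D(z)=\sum_t\xi_t(z)^+.$$
On $\Omega$ we have $D=\frac12\|\xi\|_1$. So $\Omega_0=\{z\in\Omega:D(z)=0\}$ consists of the points in which every block has the right size.

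For $\kappa\ge0$ let $c(0)=0$ and $c(n)=n+\kappa$ for $n\ge1$. Put $\psi_\kappa(z)=\prod_{a\in E}\prod_{n=1}^{z_a}c(n)^{-1}$. Then $\psi_0(z)=1/z!$, and on $\Omega$,
$$\frac1{k!}\le(\kappa+1)^k\psi_\kappa\le1,\qquad e^{-k^2/\kappa}\le\kappa^k\psi_\kappa\le1\quad(\kappa>0).\tag{2}$$
We use $\kappa=0$ for Step 2. We use $\kappa=k^2$, where $\psi_\kappa$ varies by a factor of at most $e$, for uniform sampling.

Given *prices* $\theta\in\mathbb R^m$, put $\lambda_{tj}=e^{\theta_t}$. An *exchange step at cell $a$* removes one unit from $a$. It then adds one unit to a cell $a'$, chosen with probability proportional to $\lambda_{a'}$ among the cells that lead back into $\Omega$.

**Theorem 4.2.** *Let $\kappa=0$ and $\rho=1+\max_tb_t$, or let $\kappa=k^2$ and $\rho=2k^2\ell$. Given $z^0\in\Omega_0$, Algorithm 1 returns a point of $\Omega_0$ whose law is close to the law proportional to $\psi_\kappa$ on $\Omega_0$. It uses $O^*(\rho m^4)$ exchange steps and other operations in expectation, and changes its parameters $O^*(m^2)$ times.*

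For a *penalty* $\beta\ge0$, define a law on $\Omega$ and a potential by
$$\pi_{\theta,\beta}(z)\propto\psi_\kappa(z)\,e^{\theta\cdot\xi(z)-\beta D(z)},\qquad F(\theta,\beta)=-\log\pi_{\theta,\beta}(\Omega_0).$$
Conditioning any $\pi_{\theta,\beta}$ on $\Omega_0$ gives the target law. Up to a constant, $F$ is the logarithm of the normalizing sum. It is thus nonnegative and jointly convex, with $\nabla_\theta F=\mathbb E\xi$ and $\partial_\beta F=-\mathbb ED$.

The *walk* runs in continuous time. It performs an exchange step at cell $a=(t,j)$ at rate
$$d_a(z)=c(z_a)\,r(\xi_t(z)),\qquad r(n)=\begin{cases}e^\beta&n\ge1,\\1&n\le0.\end{cases}$$
In both cases of the theorem, $\sum_ac(z_a)\le m\rho$, and $\sum_jc(z_{tj})\le\rho\,\xi_t$ whenever $\xi_t\ge1$. Hence
$$\sum_ad_a(z)\le\min\{e^\beta m\rho,\ m\rho+e^\beta\rho D(z)\}.\tag{3}$$
Let $h=h(\beta)=1/(e^{\beta/2}-1)\le2/\beta$. Let $\beta^*=2\log(16m+1)$, so that $h(\beta^*)=1/(16m)$ and $e^{\beta^*}=O(m^2)$.

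> **Algorithm 1: Sampling the block counts**
>
> 1. Find $\theta$ by Lemma 4.9 and draw $z$ from $\pi_{\theta,0}$ by Lemma 4.8. Set $\beta=1/k$ and walk for time $\Lambda$.
> 2. Call Test.
> 3. If it reports $(\sigma,S,G)$, subtract $\sigma/(10^4G)$ from $\theta_t$ for all $t\in S$, walk for time $\Lambda$, and go to Step 2. After $m\Lambda^3$ such updates, give up and return $z^0$.
> 4. If it reports "balanced" and $\beta<\beta^*$, replace $\beta$ by $\min(2\beta,\beta^*)$, walk for time $m\Lambda^2$, and go to Step 2.
> 5. Repeat $\Lambda$ times: return $z$ if $z\in\Omega_0$, and otherwise walk for time $\Lambda$. If all attempts fail, return $z^0$.
>
> **Test.** For $n=1,\dots,16m\Lambda$:
>
> - Walk for time $\Lambda$ and record $\xi$. Let $\hat g$ be the mean of the $n$ records, and let $u_n=h+\Lambda/n$.
> - Suppose that $n\ge\Lambda$ and that, for some sign $\sigma$, the values $\sigma\hat g_t$ that are at least $u_n$ sum to at least $1/16$. Add such blocks $t$ one by one to an empty set $S$ until $G=\sum_{t\in S}\sigma\hat g_t\ge1/16$, and leave the loop.
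>
> Then walk for a further time $n\Lambda$. Report $(\sigma,S,G)$ if it was found, and "balanced" otherwise.

#### 4.1.1 Overview of Algorithm 1 and the proof of Theorem 4.2

Units move between blocks, and overfull blocks expel them faster. This walk has spectral gap at least 1 for all prices and penalties (Lemma 4.4). A block cannot have both a large expected surplus and a large expected deficit (Lemma 4.6). So if $\mathbb ED$ is large, some prices are detectably wrong, and correcting them lowers $F$ by a constant (Lemmas 4.10 and 4.11). We start with $F=O^*(m)$, so $O^*(m)$ corrections suffice.

**Comparison with Chen and Liu [9].** We take from [9] the plan of softening one constraint and finding external fields by convex optimization. Lemma 4.4 adapts their Bochner argument, which descends from [3], to integer vectors and penalties on whole blocks. A crowding penalty with column scaling appears in [8], and learning weights during annealing goes back to [17].

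A spectral gap alone costs a factor $\log(1/\min\pi)$, typically at least $k$, for every sample from a cold start. We avoid this loss by never restarting the penalized walk. Each test extracts few bits from the trajectory, and the walk forgets them in time proportional to their number. Each change of parameters acts only through the $m$ statistics $\xi_t$, whose tails we control by log-concavity. Finally, a test stops early when many blocks are overfull, which is when the walk is expensive to simulate.

#### 4.1.2 Proof of Theorem 4.2

We assume $m\ge2$, since for $m=1$ we have $\Omega=\Omega_0$ and the draw of Lemma 4.8 can be returned at once. A homogeneous polynomial $\sum_zq_zY^z$ is *denormalized Lorentzian* if $\sum_zq_zY^z/z!$ is Lorentzian. We use the following known results.

**Theorem 4.3.**

- *(a) [4, Theorems 2.10 and 3.10] For M-convex $\Omega$ and positive $\lambda$, the polynomial $\sum_{z\in\Omega}\lambda^zY^z/z!$ is Lorentzian. In particular, each of its derivatives of order $k-2$ has a Hessian with at most one positive eigenvalue.*
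- *(b) [4, Sections 2 and 3.1] Products and polarizations of Lorentzian polynomials are Lorentzian. A homogeneous linear operator with Lorentzian symbol preserves the class. A bivariate form with nonnegative coefficients is Lorentzian exactly when its coefficients are ultra-log-concave without internal zeros.*
- *(c) [5, Lemma 4.8] Identifying two variables preserves the denormalized Lorentzian property.*
- *(d) [12, Corollary 8; 4, Theorem 2.30] If a law $\nu$ on $k$-sets has a Lorentzian generating polynomial, its down-up walk is within distance $\varepsilon$ of $\nu$ after $k(\log\log(1/\min\nu)+\log(1/(2\varepsilon^2)))$ steps from any start.*

**Lemma 4.4.** *For all $\kappa,\beta\ge0$ and all $\theta$, the walk is reversible for $\pi=\pi_{\theta,\beta}$ and has spectral gap at least $1$.*

*Proof.* Let $w(z)=\lambda^z$ on $\Omega$ and $w(z)=0$ elsewhere, and let $\Psi=\psi_\kappa e^{-\beta D}$. Dropping a constant factor, $\pi=w\Psi$. Also $d_a(z)=\Psi(z-\mathbf e_a)/\Psi(z)$ when $z_a\ge1$. For $y$ of sum $k-1$, the flow from $y+\mathbf e_a$ to $y+\mathbf e_{a'}$ through $y$ is
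$$\Psi(y)\,w(y+\mathbf e_a)\,w(y+\mathbf e_{a'})\Big/\sum_{a''}w(y+\mathbf e_{a''}).$$
This is symmetric, so the walk is reversible. It is irreducible by M-convexity.

Given $f:\Omega\to\mathbb R$, let $\bar f(y)$ be the mean of $f(y+\mathbf e_a)$ with weights $w(y+\mathbf e_a)$. Put $\Delta_a(z)=f(z)-\bar f(z-\mathbf e_a)$ when $z_a\ge1$. Sums over cells at a state $z$ range over these cells. The generator $\mathcal L$ satisfies
$$-\mathcal Lf=\sum_ad_a\Delta_a,\qquad\langle f,-\mathcal Lf\rangle_\pi=\sum_z\pi(z)\sum_ad_a\Delta_a^2,$$
where the second identity uses $\sum_aw(y+\mathbf e_a)\Delta_a(y+\mathbf e_a)=0$.

Let $d_{aa'}(z)=\Psi(z-\mathbf e_a-\mathbf e_{a'})/\Psi(z)$, or $0$ if the argument has a negative entry. Then
$$\|\mathcal Lf\|_\pi^2=\sum_z\pi(z)\sum_{a,a'}(d_ad_{a'}-d_{aa'})\Delta_a\Delta_{a'}+\sum_z\pi(z)\sum_{a,a'}d_{aa'}\Delta_a\Delta_{a'}.$$

In the first sum, pairs of cells in different blocks contribute zero. Write $r=r(\xi_t)$ and $r'=r(\xi_t-1)$, so that $r\ge r'\ge1$. The cells of block $t$ contribute
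$$r(r-r')\Big(\sum_ac(z_a)\Delta_a\Big)^2+r'\sum_a\big(c(z_a)-c(z_a-1)\big)d_a\Delta_a^2\ \ge\ \sum_ad_a\Delta_a^2.$$
Hence the first sum is at least $\langle f,-\mathcal Lf\rangle_\pi$.

Group the second sum by $u=z-\mathbf e_a-\mathbf e_{a'}$. For fixed $u$, put
$$W_{aa'}=w(u+\mathbf e_a+\mathbf e_{a'}),\qquad f_{aa'}=f(u+\mathbf e_a+\mathbf e_{a'}),\qquad v_a=\bar f(u+\mathbf e_a),$$
omitting the zero rows and columns of $W$. Since $\sum_{a'}W_{aa'}(f_{aa'}-v_a)=0$, the contribution of $u$ is $\Psi(u)$ times
$$\sum_{a,a'}W_{aa'}(f_{aa'}-v_a)(f_{aa'}-v_{a'})=\sum_{a,a'}W_{aa'}(f_{aa'}-v_a-v_{a'})^2-v^{\mathsf T}Wv.$$
The left side is unchanged by adding a constant to $f$, so we may assume $\mathbf 1^{\mathsf T}Wv=0$. By Theorem 4.3(a), $W$ has at most one positive eigenvalue. As $\mathbf 1^{\mathsf T}W\mathbf 1>0$, this forces $v^{\mathsf T}Wv\le0$. So the second sum is nonnegative.

Thus $\|\mathcal Lf\|_\pi^2\ge\langle f,-\mathcal Lf\rangle_\pi$, and every nonzero eigenvalue of $-\mathcal L$ is at least $1$. ∎

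**Corollary 4.5.** *Let $P_\tau$ be the kernel of the walk run for time $\tau$. If a nonnegative measure $\nu$ satisfies $\nu\le A\pi$, then $\|\nu P_\tau-\nu(\Omega)\pi\|_1\le Ae^{-\tau}$.*

*Proof.* The centered density $\nu/\pi-\nu(\Omega)$ has norm at most $A$ in $L^2(\pi)$. Apply Lemma 4.4 and the Cauchy–Schwarz inequality. ∎

An integer random variable is *log-concave* if its probabilities form a log-concave sequence without internal zeros. Write $\xi(S)=\sum_{t\in S}\xi_t$, $g_t=\mathbb E\xi_t$ and $\alpha_t=\mathbb E|\xi_t|$, with expectations under $\pi_{\theta,\beta}$.

**Lemma 4.6.** *Every $\xi(S)$ is log-concave. If $\beta>0$, then $\alpha_t\le|g_t|+2h$ for every $t$.*

*Proof.* Let $\phi$ be a positive log-concave sequence. The operator multiplying the coefficient of $Y^z$ by $\phi(z_a)$ has symbol
$$\Big(\sum_{n=0}^k\binom kn\phi(n)Y_a^nV_a^{k-n}\Big)\prod_{a'\ne a}(Y_{a'}+V_{a'})^k.$$
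By Theorem 4.3(b), it preserves Lorentzian polynomials, and hence denormalized Lorentzian ones.

Start with $\sum_{z\in\Omega}Y^z$ and apply such operators to insert $\psi_\kappa$. Identify the variables within each block. For each block $t$, insert $\phi(n)=e^{\theta_t(n-b_t)-\beta(n-b_t)^+}$. Finally, identify the variables in $S$, and separately those outside $S$. By Theorem 4.3, the resulting coefficients are log-concave without internal zeros. They are proportional to the law of $\xi(S)$.

Let $P(n)=\Pr[\xi_t=n]$, so that $P(0)>0$. Repeating the argument without the penalty of block $t$ shows that $e^{\beta n^+}P(n)$ is log-concave. Hence $P(1)P(-1)\le e^{-\beta}P(0)^2$.

If $P(1)\le e^{-\beta/2}P(0)$, then $P(n+1)\le e^{-\beta/2}P(n)$ for all $n\ge0$. This gives $\mathbb E\xi_t^+\le e^{-\beta/2}(\mathbb E\xi_t^++1)$, that is, $\mathbb E\xi_t^+\le h$. Otherwise the same argument gives $\mathbb E(-\xi_t)^+\le h$. Now use $\alpha_t=|g_t|+2\min\{\mathbb E\xi_t^+,\mathbb E(-\xi_t)^+\}$. ∎

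**Lemma 4.7.** *Let $X$ be log-concave with $\mathbb E|X|\le\mu$. Then $\Pr[|X|>\Lambda(1+\mu)]$ is negligible, and*
$$\log\mathbb Ee^{\eta X}\le\eta\,\mathbb EX+70\eta^2\mu(1+\mu)\qquad\text{for }|\eta|\le\frac1{32(1+\mu)}.$$

*Proof.* Assume $\mu>0$ and let $s=2\lceil4\mu\rceil\le8(1+\mu)$. The sequence $\Pr[X\ge n]$ is log-concave. By Markov's inequality it is at least $3/4$ at $-s/2$ and at most $1/4$ at $s/2$. It therefore falls by a factor of at least 3 over every later span of length $s$. The same holds for $-X$, so
$$\Pr[|X|\ge n+s]\le\tfrac13\Pr[|X|\ge n]\qquad(n\ge1).$$
This proves the tail bound. Since $|\eta|\le1/(4s)$, summation by parts gives
$$\mathbb E\big[X^2e^{|\eta X|}\big]\le\sum_{n\ge1}2ne^{2|\eta|n}\Pr[|X|\ge n]\le2s\mu\sum_{i\ge0}(i+1)e^{(i+1)/2}3^{-i}\le17s\mu.$$
Finish with $e^v\le1+v+v^2e^{|v|}/2$. ∎

**Lemma 4.8.** *Let $\|\theta\|_\infty\le(k\ell)^{O(1)}$. From any point of $\Omega$, a sample close to $\pi_{\theta,0}$ can be drawn with $O^*(k)$ exchange steps if $\kappa=0$, and with $O^*(k^2|E|)$ expected steps if $\kappa=k^2$.*

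*Proof.* For $\kappa=0$, replace each cell by $k$ copies. Give a $k$-set with counts $z$ the probability $\pi_{\theta,0}(z)/\prod_a\binom k{z_a}$. Its generating polynomial is a multiple of the polarization of the one in Theorem 4.3(a).

A down-up step removes a copy of $a$ with probability $z_a/k$, leaving counts $y$. It then adds a copy of an admissible cell $a'$ with probability proportional to
$$\frac{\lambda_{a'}}{y_{a'}+1}\,(k-y_{a'})\binom k{y_{a'}}\Big/\binom k{y_{a'}+1}=\lambda_{a'}.$$
So it projects to an exchange step, and Theorem 4.3(d) applies.

For $\kappa=k^2$ we use a cooling schedule in the manner of [11]. Start with a sample for $\kappa=0$, pass to $\kappa=k$, and keep doubling $\kappa$, capping it at $k^2$. By (2), the old law is at most $(k!)^2$ times the new one at the first change, and at most $e^{2k^2/\kappa}$ times the new one at a later change from $\kappa$. By Corollary 4.5, walking for time $2k\log k+\Lambda$, respectively $2k^2/\kappa+\Lambda$, suffices. For $\kappa\ge k$ the total rate is at most $2\kappa|E|$. Each of the $O(\log k)$ stages thus takes $O^*(k^2|E|)$ expected steps. ∎

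**Lemma 4.9.** *With $O^*(m^2)$ samples from Lemma 4.8 and $O^*(m^4)$ other operations, one can find $\theta$ with $\|\theta\|_\infty\le(k\ell)^{O(1)}$ such that $F(\theta,0)=O(m\Lambda^2)$, except with negligible probability.*

*Proof.* **Good prices exist.** By (2) and $|\Omega|\le(k\ell)^k$, we have $F(0,\beta)\le F(0,0)\le R/2$, where $R=2k\log(k^2\ell)$. Let $\Phi(\beta)$ be the minimum of $F(\cdot,\beta)$ over $[-R,R]^m$. At a minimizer $\theta$, the gradient satisfies $g\cdot\theta=-R\|g\|_1$, and $g\cdot(\theta'-\theta)\ge0$ throughout the box. Convexity gives
$$R/2\ge F(0,\beta)\ge F(\theta,\beta)-g\cdot\theta\ge R\|g\|_1.$$
For $\beta>0$, Lemma 4.6 now gives $\mathbb ED\le1/4+mh$ at the minimizer. In particular, $\Phi(\beta^*)\le\log2$. For $\beta\le\beta'\le2\beta$, joint convexity gives
$$\Phi(\beta)-\Phi(\beta')\le(\beta'-\beta)(1/4+mh)\le\beta/4+2m.$$
Also $\Phi(0)\le\Phi(1/k)+1$, since $D\le k$. Summing over the doublings from $1/k$ to $\beta^*$ yields $\Phi(0)=O(m\Lambda)$.

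**One sample is an approximate subgradient.** Write $F(\theta)=F(\theta,0)$, and let $\gamma=\xi(z)$ for $z\sim\pi_{\theta,0}$. The vector $\xi$ takes at most $(k+1)^m$ values. So, except with negligible probability, $\pi_{\theta,0}(\xi=\gamma)\ge e^{-m\Lambda}$. In that case, for all $\theta'$,
$$F(\theta')-F(\theta)=\log\mathbb Ee^{(\theta'-\theta)\cdot\xi}\ge\gamma\cdot(\theta'-\theta)-m\Lambda.\tag{4}$$

**A short list of candidates.** Since $\|\nabla F\|_1\le2k$, the box $Q=[-R-1,R+1]^m$ contains a ball of radius $1/(2k)$ on which $F\le\Phi(0)+1$. Run the ellipsoid method from the ball circumscribing $Q$. At a center outside $Q$, cut with a violated facet. At a center $\theta\in Q$, draw $\gamma$ and keep the half where $\gamma\cdot(\theta'-\theta)\le0$, stopping if $\gamma=0$.

After $O(m^2\Lambda)$ cuts, each costing $O(m^2)$ operations, the ellipsoid has less volume than the small ball. So some queried center $\theta$ has $\gamma\cdot(\theta'-\theta)\ge0$ for a point $\theta'$ of that ball. By (4), $F(\theta)\le\Phi(0)+1+m\Lambda$.

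**Selecting a candidate.** We use a tournament of line searches, as in [19]. To combine candidates $u$ and $v$, bisect the segment between them. Draw $\gamma$ at the current midpoint. Move the endpoint on the side of $u$ to the midpoint if $\gamma\cdot(v-u)\le0$, and move the other endpoint otherwise.

By (4), the endpoints always have values at most $F(u)+m\Lambda$ and $F(v)+m\Lambda$, respectively. After $O(\Lambda)$ halvings their values differ by at most $1$. Either endpoint then has value at most $\min\{F(u),F(v)\}+m\Lambda+1$. A balanced tournament on the queried centers has depth at most $\Lambda$, which proves the lemma. ∎

Call a report $(\sigma,S,G)$ *correct* if $\mathbb E[\sigma\xi(S)]\ge2G/3$ and $\mathbb E|\xi(S)|\le4G$. Call the report "balanced" *correct* if $\mathbb ED\le2mh+3/8$.

**Lemma 4.10.** *Start Test from $\pi=\pi_{\theta,\beta}$, where $0<\beta\le\beta^*$. Then:*

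- *(i) the report is correct, except with negligible probability;*
- *(ii) the joint law of the report and the final state is close to that of the report and an independent sample from $\pi$;*
- *(iii) the expected number of exchange steps is $O^*(\rho m^3)$.*

*Proof.* Imagine that the stationary walk and its records continue after the test stops.

(i) Fix $t$. A record of $\xi_t$ takes at most $k+1$ values. Apply Corollary 4.5, with $A=1$, to the restriction of $\pi$ to each value. This shows that the record is within distance $(k+1)e^{-\Lambda}$ of being independent of all later records. By induction, the first $16m\Lambda$ records of $\xi_t$ are close to an independent sequence.

Apply Chernoff's bound using Lemma 4.7, with $|\eta|=1/(1400(1+\alpha_t))$. For $n\ge\Lambda$ independent records, it gives
$$\Pr\Big[|\hat g_t-g_t|>\frac{\alpha_t}{10}+\frac{\Lambda}{20n}\Big]\le2e^{-\Lambda/28000}.$$
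Except with negligible probability, no such deviation occurs for any $t$ and any $n\in[\Lambda,16m\Lambda]$. Assume this. Lemma 4.6 gives $|\hat g_t-g_t|\le|g_t|/10+u_n/5$. With $v_t=\max\{|\hat g_t|,u_n\}$, it follows that
$$|g_t|\le4v_t/3,\qquad|\hat g_t-g_t|\le v_t/3,\qquad\alpha_t\le4v_t.$$
For $t\in S$ we have $v_t=\sigma\hat g_t$, so a report $(\sigma,S,G)$ is correct. If no set is found at some $n\ge\Lambda$, then $\sum_tv_t\le mu_n+1/8$, and so
$$\mathbb ED=\tfrac12\sum_t\alpha_t\le2mh+2m\Lambda/n+1/4.\tag{5}$$
Taking $n=16m\Lambda$ shows that "balanced" is correct.

(ii) Suppose that the loop ends at index $n$. Each block added to $S$ contributes at least $\Lambda/n$ to $G$, so $|S|\le n$. Also $nG$ is an integer in $[1,nk]$. There are thus at most $1+2(m+1)^nnk\le e^{n\Lambda/2}$ possible reports for this $n$.

The event that the loop ends at $n$ with a given report is determined by time $n\Lambda$. Restricted to this event, the law of the state at that time is a measure bounded by $\pi$. Corollary 4.5, applied to the further walk of length $n\Lambda$, bounds the total error by $\sum_{n\ge1}e^{n\Lambda/2}e^{-n\Lambda}$. This is negligible.

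(iii) First consider the event assumed in (i). If (5) fails at $n=\Lambda$, the test lasts for time $2\Lambda^2$. By (3), this costs $O^*(\rho m^3)$ expected steps.

Otherwise let $n^*$ be the largest $n\le16m\Lambda$ satisfying (5). This number is deterministic, and the test ends by time $2(n^*+1)\Lambda$. Let $\bar d$ be the mean total rate under $\pi$. By stationarity, it suffices to show $n^*\bar d=O(\rho m^3\Lambda)$. For $\beta\le1$ this follows from $\bar d\le em\rho$. For $\beta>1$ we have $e^\beta h\le3e^{\beta/2}=O(m)$, and (3) and (5) give
$$n^*\bar d\le\rho\big(mn^*+2me^\beta h\,n^*+2m\Lambda e^\beta+e^\beta n^*/4\big)=O(\rho m^3\Lambda).$$
The number of steps is always dominated by a Poisson variable of polynomial mean. By the Cauchy–Schwarz inequality, the exceptional event contributes negligibly. ∎

**Lemma 4.11.** *Suppose that Step 3 or Step 4 updates the parameters after a correct report, starting from a sample of the old law. Then the state at the end of that step is close to the new law. Step 3 lowers $F$ by at least $10^{-5}$, and Step 4 does not increase it.*

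*Proof.* For Step 3, let $X=\sigma\xi(S)$, $\mu=4G$ and $\eta=10^{-4}/G$. Since $G\ge1/16$, we have $1+\mu\le20G$. By Lemmas 4.6 and 4.7, the change in $F$ is
$$\log\mathbb Ee^{-\eta X}\le-\tfrac23\cdot10^{-4}+5600\cdot10^{-8}\le-10^{-5}.$$
The normalizing sum decreases, so the ratio of the old law to the new one is at most $e^{\eta X}$. Outside an event negligible under the old law, $\eta X\le\Lambda/500$. By Corollary 4.5, time $\Lambda$ suffices.

For Step 4, $F$ is nonincreasing in $\beta$. The ratio of the old law to the new one is at most $e^{\beta D}$, where $\beta$ is the old penalty. Applying Lemma 4.7 to each $\xi_t$ gives $D\le\Lambda(m/2+\mathbb ED)$ outside a negligible event. Correctness and $h\le2/\beta$ then give $\beta D\le m\Lambda(\beta+4)\le m\Lambda^2/2$. So time $m\Lambda^2$ suffices. ∎

*Proof of Theorem 4.2.* Since $\pi_{\theta,0}\le e\,\pi_{\theta,1/k}$, Step 1 ends close to $\pi_{\theta,1/k}$, conditionally on $\theta$.

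Consider an ideal run in which the state is replaced by an independent exact sample before each test and before each attempt in Step 5. Starting from one replacement, the next changes the joint law of the outcomes and the state negligibly. This follows from Lemmas 4.10 and 4.11 for tests and updates. For Step 5, apply Corollary 4.5 to the restriction of $\pi$ to $\Omega\setminus\Omega_0$. There are polynomially many replacements, so the real and ideal runs can be coupled to agree except with negligible probability.

In the ideal run, except with negligible probability, all reports are correct and $F$ starts at $O(m\Lambda^2)$. Since $F\ge0$, fewer than $m\Lambda^3$ price updates occur when $C$ is large. There are $O(\Lambda)$ penalty updates. At Step 5 we have $\mathbb ED\le2mh(\beta^*)+3/8=1/2$. Each attempt therefore succeeds with probability at least $1/2$, and a successful attempt has exactly the target law.

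It remains to count operations.

- Initialization takes $O^*(m^2)$ samples of $O^*(m\rho)$ steps each, and $O^*(m^4)$ other operations.
- There are $O^*(m)$ tests. Each takes $O^*(\rho m^3)$ expected steps and $O^*(m^2)$ other operations.
- All remaining walks have total length $O^*(m)$, at rate $O(\rho m^3)$ by (3).

Negligible events contribute negligibly to the expected cost, as in Lemma 4.10(iii). The parameters change $O^*(1)$ times per initial sample and once per update. ∎

### 4.2 Sampling the Representation

**Lemma 4.12.** *After $O^*(\ell m)$ preprocessing, a point of $\mathcal B$ close to uniform can be drawn in expected time $O^*(\min\{(k+\ell)/p,\ k^2\ell\})$.*

*Proof.* **Sampling $\mathcal X$.** Subtract the lower bounds, leaving caps $u_j\le k$ and a total $k'\le k$. We may assume $0<k'<\sum_ju_j$, as otherwise there is only one point. Take independent $X_j\in\{0,\dots,u_j\}$ with $\Pr[X_j=i]\propto e^{\vartheta i}$, and let $T=\sum_jX_j$. Given $T=k'$, the vector $X$ is uniform.

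The sum $T$ is log-concave, so some $\vartheta$ makes $k'$ a mode, and then $\Pr[T=k']\ge1/(k\ell+1)$. The convex function $\vartheta\mapsto-\log\Pr[T=k']$ has derivative $\mathbb ET-k'$. This derivative has absolute value at most $k\ell$ and is computable in time $O(\ell)$. It vanishes at some $|\vartheta|\le\log(k^2\ell)$, because $\mathbb ET\le1$ at the left end of this range and $\mathbb ET\ge\sum_ju_j-1$ at the right end. Bisection therefore finds $\vartheta$ with $\mathbb ET\le k'$ and $\Pr[T=k']\ge1/(2k\ell+2)$.

By Lemma 4.7, restricting each $X_j$ to at most $\Lambda(1+\mathbb EX_j)$ changes the conditional law negligibly. The generating polynomials of the restricted variables have total degree $O^*(k+\ell)$. Multiply them along a balanced binary tree by the fast Fourier transform. Then split $k'$ from the root downward, choosing each split with probability proportional to the product of the two children's coefficients. This takes time $O^*(k+\ell)$, as does checking (1).

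**Sampling $\mathcal B$.** Make up to $\lceil k^2\ell/(k+\ell)\rceil$ draws from $\mathcal X$ and return the first one in $\mathcal B$. If all fail, apply Lemma 4.8 to the M-convex set $\mathcal B$, with one block, $\theta=0$ and $\kappa=k^2$. Accept the sample $x$ with probability $1/(e\kappa^k\psi_\kappa(x))$, and repeat otherwise. By (2) this probability lies in $[1/e,1]$. Both branches return a point close to uniform.

The second branch takes $O^*(k^2\ell)$ expected exchange steps. Its starting point consists of the jobs with $r\le L_{mj}$, completed by the remaining jobs whose windows open earliest. This choice minimizes all left sides of (1) at once.

Suppose that a removal from group $j$ leaves the vector $y$. If $y_j<L_{mj}$, only $j$ is admissible. Otherwise let $t$ be the first index at which (1) is tight for $y$, noting that $t=m$ is always tight. The admissible groups are those with $y_{j'}<U_{tj'}$, that is, those whose next window opens by block $t$. Keep the slacks of (1) in a segment tree, the groups in a search tree ordered by their next opening, and the rates in a sum tree. Each step then takes time $O^*(1)$. ∎

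### 4.3 Proof of Theorem 4.1

We first show that
$$\Omega=\Big\{z\in\mathbb Z_{\ge0}^E:\ \sum_az_a=k,\ \ L_{tj}\le\sum_{s\le t}z_{sj}\le U_{tj}\ \ \forall t,j\Big\}\tag{6}$$
is M-convex and has fast exchange steps. Neither argument needs monotone bounds.

**M-convexity.** The constrained sets of cells, together with $E$ and the singletons, form a laminar family. Let $z,z'\in\Omega$ with $z_a>z'_a$, and call the sum of $z-z'$ over a set its *surplus*. Let $A$ be the smallest member that contains $a$ and has nonpositive surplus. Its child containing $a$ has positive surplus, so another child has negative surplus. Descend from that child through children of negative surplus to a cell $a'$.

Every member containing $a$ but not $a'$ has positive surplus, and every member containing $a'$ but not $a$ has negative surplus. Hence $z-\mathbf e_a+\mathbf e_{a'}\in\Omega$.

**Exchange steps.** Keep the lower and upper slacks of each group in segment trees. After a removal from group $j$, let $f_{j'}$ be one more than the last index at which an upper bound of group $j'$ is tight, or $1$ if there is none. If a lower bound of group $j$ is now violated, first at index $s$, then the admissible cells are $(t,j)$ with $f_j\le t\le s$. Otherwise they are all $(t,j')$ with $t\ge f_{j'}$.

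Bucket the groups by $f_{j'}$, and weight bucket $f$ by its size times $\sum_{t\ge f}e^{\theta_t}$. Keep sum trees for the numbers $e^{\theta_t}$, the bucket weights and the block rates. Within each block, keep sum trees for the cell counts and for the indicators of nonempty cells. Setup takes time $O^*(\ell m)$, an exchange step takes $O^*(1)$, and a change of parameters takes $O^*(m)$.

**The algorithm.** Draw $x$ by Lemma 4.12 and set $L_{mj}=U_{mj}=x_j$. Add checkpoints with vacuous bounds at the multiples of $\lceil k/m\rceil$. This does not change the prefix-fair assignments, and it leaves at most $2m$ blocks, each of size at most $\lceil k/m\rceil$. The earliest-deadline-first rule gives a schedule for $x$, and hence a point $z^0\in\Omega_0$.

Apply Theorem 4.2 to (6) with $\kappa=0$ and $\rho=O(k/m)$. This takes expected time $O^*(\ell m+km^3)$. Shuffle each block and fill the ranks. The sampled counts always lie in $\Omega_0$, so the ranking is always prefix-fair. By Section 3.1, its law is close to $\mathcal D_{\rm pre}$. Adding the time of Lemma 4.12 completes the proof. ∎

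### 4.4 Other Extensions of the Axioms

One could instead ask for uniformity over all fair rankings, or over the representations of all $m$ prefixes jointly. The same algorithm handles both.

**Corollary 4.13.** *For every feasible instance, the following laws can be sampled within total variation distance $\delta$, with output that is always prefix-fair.*

- *(a) The uniform law on all prefix-fair assignments, in expected time $O^*(\ell m+km^3)$.*
- *(b) The law that draws feasible block counts uniformly and shuffles each block, in expected time $O^*(k^2\ell m^4)$.*

*Proof.* Use (6) with the original bounds, and obtain $z^0$ by scheduling the starting point in Lemma 4.12. For (a), add vacuous checkpoints as above and apply Theorem 4.2 with $\kappa=0$. For (b), keep the original blocks and apply it with $\kappa=k^2$. Accept the result $z$ with probability $1/(e\kappa^k\psi_\kappa(z))\ge1/e$, and repeat otherwise. ∎

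## 5 Conclusion

The axiomatic distribution of [15] extends to arbitrary prefix bounds and can be sampled without any gap assumption. When the original representation axiom can still be met, the running time is within a factor $O^*(m^3)$ of the size of the input and output.

Three questions remain. When very few representations are attainable, our bound for drawing one is $O^*(k^2\ell)$, and we do not know whether nearly linear time is possible. When all $k$ prefixes are constrained, the arrangement step takes time $O^*(k^4+k\ell)$, and we make no claim that the exponent of $m$ is optimal. Finally, the sampler is approximate, and an exact sampler with the same running time would be of interest. We have not optimized constants or run experiments.

## Ethical Statement

The guarantees concern the supplied groups, bounds and in-group rankings. They do not correct errors or bias in those inputs, and they do not determine which bounds are appropriate for an application.
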